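\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{mathpazo,amssymb,amsthm,mathtools,enumitem}
\usepackage[algoruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}
\DontPrintSemicolon

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Gm}{\mathcal{G}}
\newcommand{\T}{^{\mathsf{T}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\thd}{d_{\mathsf{tH}}}
\newcommand{\KO}{K_{\mathsf{O}}}
\newcommand{\KI}{K_{\mathsf{I}}}
\newcommand{\PO}{P_{\mathsf{O}}}
\newcommand{\PI}{P_{\mathsf{I}}}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\interior}{int}
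\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\homog}{homog}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Homogeneous approximation of spectrahedral shadows via
  elementary convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Dörfler and Löhne gave an algorithm that computes outer and inner
  homogeneous $\delta$-approximations of a possibly unbounded
  spectrahedral shadow. We give a short direct proof that this
  algorithm is finite and correct, under the original assumptions. No
  result on the approximation of recession cones is used. Finiteness
  comes from a single convex combination, which also bounds the number
  of iterations. Their second theorem, that homogeneous
  $\delta$-approximations are preserved by polarity, is obtained from
  one projection onto a cone.
\end{abstract}

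\section{Introduction}

A compact convex set can be approximated by polyhedra to any accuracy
in the Hausdorff distance, for instance by the iterative schemes of
Kamenev \cite{Kam92}. For unbounded sets this is possible only in
special cases, which are described by Ney and Robinson \cite{NR95}.
Weaker notions of approximation were therefore proposed in
\cite{Doe22} and \cite{WURKH23}. In \cite{DL23} Dörfler and Löhne
compare convex sets in $\R^n$ through the cones that they generate in
$\R^{n+1}$. The resulting homogeneous $\delta$-approximations have
since been applied to convex vector optimization \cite{DKL26}.

The main result of \cite{DL23}, Theorem 4.3 there, states that a
certain algorithm finds outer and inner homogeneous
$\delta$-approximations of a spectrahedral shadow in finitely many
steps. Its proof, the only one known to us, is a reduction. A
semidefinite description of the generated cone is derived from a
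general formula of Netzer \cite{Net11} by eliminating variables and
constraints. The cone is then viewed as its own recession cone, and
both finiteness and the error bound are imported from
\cite[Theorem 4.4]{DL22}, a theorem on approximating the recession
cone of a spectrahedral shadow by means of supporting hyperplanes.

Here we analyze the same algorithm directly. Recession cones, points of
support and the general conical hull formula do not appear. All we
need to know about the semidefinite programs is that each of them
either certifies that a direction lies in the closed cone or cuts this
direction off. One convex combination then shows that a vertex which
has caused a cut keeps a fixed distance from all later vertices, and
finiteness follows. We also prove the other theorem of \cite{DL23},
Theorem 3.9 on polarity, without appealing to the formula for the
polar cone of a homogenization \cite{BBW22} or to the isometry theorem
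of Walkup and Wets \cite{WW67}.

Several ideas are borrowed. The algorithm, including the stopping rule
that yields the error bound, is from \cite{DL22,DL23}, and the matrix
in \eqref{eq:pencil} is from \cite[Proposition 4.2]{DL23}. Showing that
the points removed by a cutting method cannot accumulate is a
classical technique, see Kelley \cite{Kel60} and, for a packing
version, Ararat, Ulus and Umer \cite{AUU22}. We were not able to
consult the proof of \cite[Theorem 4.4]{DL22} and claim no priority
over it for applying this technique to the algorithm. Relation
\eqref{eq:polar} is known, see \cite[\S 14]{Roc70} and \cite{BBW22},
and the estimate that follows it is the Euclidean case of the
Walkup--Wets theorem, argued with Moreau's decomposition \cite{Mor62}.
Everything we need from these sources is proved below.

Section \ref{sec2} fixes notation and lists the textbook facts that we
use. Section \ref{sec3} recalls the approximation concept and treats
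polarity. Section \ref{sec4} contains the algorithm and the proof of
the main theorem, which does not depend on the polarity theorem.

\section{Preliminaries}\label{sec2}

We write $\cl$, $\interior$, $\conv$ and $\cone$ for closure,
interior, convex hull and convex conical hull. Cones contain the
origin. The norm $\norm{\cdot}$ is Euclidean, $B$ is its closed unit
ball, and $H^-(w)=\{z \mid w\T z\le 0\}$. Points of $\R^{n+1}$ are
written as $(x,s)$ with $x\in\R^n$ and $s\in\R$. The \emph{polar} of
$C\subseteq\R^n$ is $C^\circ=\{u \mid u\T x\le 1 \text{ for all } x\in
C\}$. By the Weyl--Minkowski theorem the nonempty polyhedra are the
sets $\conv\{v_1,\dots,v_k\}+\cone\{d_1,\dots,d_l\}$. The polar of
such a set is the polyhedron given by $v_i\T u\le 1$ and $d_j\T u\le
0$. A bounded polyhedron is the convex hull of its vertices.

Let $L$ be a closed convex cone. The \emph{projection} $q$ of a point
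$a$ onto $L$, that is, the nearest point of $L$, satisfies
$(a-q)\T(z-q)\le 0$ for all $z\in L$. Replacing $z$ by $q+z$, by $0$
and by $2q$ gives
\begin{equation}\label{eq:proj}
  L\subseteq H^-(a-q) \qquad\text{and}\qquad \norm{q}^2=a\T q .
\end{equation}
In particular $\norm{q}\le\norm{a}$. The \emph{truncated Hausdorff
distance} $\thd(L,L')$ of two closed convex cones is the Hausdorff
distance of $L\cap B$ and $L'\cap B$. Since the projections of points
of $B$ stay in $B$,
\begin{equation}\label{eq:thd}
  \thd(L,L')\le\delta \iff
  L\cap B\subseteq L'+\delta B \ \text{ and }\
  L'\cap B\subseteq L+\delta B .
\end{equation}

For real symmetric matrices, $X\succcurlyeq 0$ and $X\succ 0$ mean
positive semidefinite and positive definite, and $X\bullet Y=\tr(XY)$.
One has $X\bullet Y\ge 0$ for $X,Y\succcurlyeq 0$. We use semidefinite
programming duality in the following form, see
\cite[Theorem 2.4.1]{BN01}. Let $M_0$ be a symmetric matrix and
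$\mathcal{M}$ a linear map into the symmetric matrices with adjoint
$\mathcal{M}\T$. If $M_0+\mathcal{M}(u)\succ 0$ for some $u$ and
$\sup\{c\T u \mid M_0+\mathcal{M}(u)\succcurlyeq 0\}$ is finite, then
the problem
$\min\{M_0\bullet V \mid \mathcal{M}\T(V)=-c,\ V\succcurlyeq 0\}$ has
an optimal solution.

\section{Homogeneous approximations and polarity}\label{sec3}

We begin with the approximation concept of \cite{DL23}.

\begin{definition}
  The \emph{homogenization} of a convex set $C\subseteq\R^n$ is
  $\homog C=\cl\cone(C\times\{1\})$. Given $\delta\ge 0$, a
  \emph{homogeneous $\delta$-approximation} of $C$ is a polyhedron $P$
  with $\thd(\homog P,\homog C)\le\delta$. We call it \emph{outer} if
  $\cl C\subseteq P$ and \emph{inner} if $P\subseteq\cl C$.
\end{definition}

The way back from a cone $L\subseteq\R^{n+1}$ to $\R^n$ is its
\emph{slice} $\{x \mid (x,1)\in L\}$. The slice of $\homog C$ is
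$\cl C$, because $s_j(x_j,1)\to(x,1)$ implies $x_j\to x$. Performing
the two operations in the other order has the following effect.

\begin{proposition}\label{prop:slice}
  If a closed convex cone $L\subseteq\R^{n+1}$ has a nonempty slice
  $D$, then $\homog D=\{(x,s)\in L \mid s\ge 0\}$.
\end{proposition}
\begin{proof}
  The set on the right is a closed convex cone containing
  $D\times\{1\}$, so it contains $\homog D$. Conversely, let $z$ belong
  to it and fix $x_0\in D$. For $\varepsilon>0$ the point
  $z+\varepsilon(x_0,1)\in L$ has a positive last coordinate and thus
  lies in $\cone(D\times\{1\})$. Let $\varepsilon\to 0$.
\end{proof}

This already suffices for the polarity theorem.

\begin{theorem}[{\cite[Theorem 3.9]{DL23}}]\label{th:polar}
  Let $P$ be a homogeneous $\delta$-approximation of a convex set
  $C\subseteq\R^n$ and let $0\in P\cap C$. Then $P^\circ$ is a
  homogeneous $\delta$-approximation of $C^\circ$.
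\end{theorem}
\begin{proof}
  The closed convex cone $\{(u,s) \mid u\T x\le s \text{ for all }
  x\in C\}$ has the slice $C^\circ\ni 0$, and $s\ge 0$ holds on it
  because $0\in C$. By Proposition \ref{prop:slice} it equals
  $\homog(C^\circ)$. In other words,
  \begin{equation}\label{eq:polar}
    (u,s)\in\homog(C^\circ) \iff \homog C\subseteq H^-\bigl((u,-s)\bigr),
  \end{equation}
  and the same is true for $P$.

  Take $(u,s)\in\homog(P^\circ)\cap B$ and let $q$ be the projection of
  $a=(u,-s)$ onto $\homog C$. By \eqref{eq:thd} and scaling there is
  $q'\in\homog P$ with $\norm{q-q'}\le\delta\norm{q}$. As $a\T q'\le 0$
  by \eqref{eq:polar}, we get from \eqref{eq:proj}
  \[
    \norm{q}^2=a\T q\le a\T(q-q')\le\delta\norm{q}.
  \]
  Write $a-q=(u',-s')$. By \eqref{eq:proj} and \eqref{eq:polar} the
  point $(u',s')$ lies in $\homog(C^\circ)$, and its distance from
  $(u,s)$ is $\norm{q}\le\delta$. This is one inclusion in
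  \eqref{eq:thd}, and exchanging $P$ and $C$ gives the other. Finally,
  $P^\circ$ is a polyhedron.
\end{proof}

\section{Finiteness and correctness of the algorithm for spectrahedral
  shadows}\label{sec4}

Let $A_0$ be a symmetric matrix and let $\A$ and $\B$ be linear maps
into the symmetric matrices of the same size. They define the
\emph{spectrahedral shadow}
\[
  S=\{x\in\R^n \mid \exists\, y\in\R^m\colon
  A_0+\A(x)+\B(y)\succcurlyeq 0\},
\]
a convex set that may be unbounded, may contain lines and need not be
closed. As in \cite{DL23}, the input includes a point $\bar x$ with
\begin{equation}\label{eq:ass}\tag{A}
  \bar x\in\interior S \quad\text{and}\quad
  A_0+\A(\bar x)+\B(\bar y)\succ 0 \ \text{ for some } \bar y\in\R^m .
\end{equation}
We put $p=(\bar x,1)$, $\bar d=p/\norm{p}$, $Q=[-1,1]^{n+1}$ and
\[
  K=\cone(S\times\{1\})=\{0\}\cup\{(x,s) \mid s>0,\ x/s\in S\},
\]
so that $\cl K=\homog S$. For $z=(x,s)$ and
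$\eta=(y,\tau)\in\R^{m+1}$ define linear maps $\F$ and $\Gm$ by
\begin{equation}\label{eq:pencil}
  \F(z)+\Gm(\eta)=
  \begin{pmatrix}
    sA_0+\A(x)+\B(y) & 0 & 0\\
    0 & sI & x\\
    0 & x\T & \tau
  \end{pmatrix}.
\end{equation}
The algorithm tests a direction $d\in\R^{n+1}$ with the dual pair
\begin{align}
  \max\ t \quad&\text{s.t.}\quad \F(p+td)+\Gm(\eta)\succcurlyeq 0,
  \tag{$\mathrm{P}_d$}\\
  \min\ \F(p)\bullet V \quad&\text{s.t.}\quad w=-\F\T(V),\
  \Gm\T(V)=0,\ w\T d=1,\ V\succcurlyeq 0.
  \tag{$\mathrm{D}_d$}
\end{align}
The next proposition is the only step of the proof that involves
matrices.

\begin{proposition}\label{prop:test}
  Assume \eqref{eq:ass}. If $(\mathrm{P}_d)$ is unbounded, then
  $d\in\cl K$. Otherwise $(\mathrm{D}_d)$ has an optimal solution, and
  every such solution $(V,w)$ satisfies $\cl K\subseteq H^-(w)$ and
  $d\notin H^-(w)$.
\end{proposition}
\begin{proof}
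  First, $z\in K$ if and only if $\F(z)+\Gm(\eta)\succcurlyeq 0$ for
  some $\eta$. Indeed, semidefiniteness of \eqref{eq:pencil} forces
  $s>0$ or $z=0$. For $z=0$ take $\eta=0$. For $s>0$ the lower block is
  positive definite once $\tau>\norm{x}^2/s$, and the upper block is
  semidefinite for some $y$ exactly if $x/s\in S$.

  If $(\mathrm{P}_d)$ is unbounded, then $d+p/t\in K$ for arbitrarily
  large $t$, so $d\in\cl K$. Otherwise duality provides an optimal
  solution of $(\mathrm{D}_d)$, because $t=0$,
  $\eta=(\bar y,\norm{\bar x}^2+1)$ is strictly feasible. Any solution
  has $w\T d=1$, while for $z\in K$ and a corresponding $\eta$ one has
  $w\T z=-V\bullet(\F(z)+\Gm(\eta))\le 0$.
\end{proof}

Algorithm \ref{alg} is Algorithm 2 of \cite{DL23} with its subroutine
written out. We call one execution of the body of the repeat loop a
\emph{pass}. The loop over $k$ is empty if
$\norm{r-\bar d}\le\delta$. The order of the vertices and the choice of
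the dual solutions are arbitrary.

\begin{algorithm}[ht]
  \caption{The algorithm of Dörfler and Löhne}\label{alg}
  \KwIn{$S$, a point $\bar x$ with \eqref{eq:ass}, a tolerance $\delta>0$}
  \lIf{$(\mathrm{P}_{-\bar d})$ is unbounded}{\Return $\PO=\PI=\R^n$}
  find an optimal solution $(V,w)$ of $(\mathrm{D}_{-\bar d})$\;
  $\KO\gets H^-(w)$, \ $\KI\gets\cone\{\bar d\}$\;
  \Repeat{no direction was rejected in this pass}{
    $R\gets$ the set of nonzero vertices of $\KO\cap Q$\;
    \For{$r\in R$}{
      \For{$k=1$ \KwTo $\lceil\log_2(\norm{r-\bar d}/\delta)\rceil$}{
        $\lambda\gets 2^{-k}$, \ $d\gets(1-\lambda)r+\lambda\bar d$\;
        \eIf{$(\mathrm{P}_d)$ is unbounded}{
          \emph{accept} $d$: \ $\KI\gets\cone(\KI\cup\{d\})$\;
        }{
          find an optimal solution $(V,w)$ of $(\mathrm{D}_d)$\;
          \emph{reject} $d$: \ $\KO\gets\KO\cap H^-(w)$, leave the loop
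          over $k$\;
        }
      }
    }
  }
  \Return the slices $\PO$ of $\KO$ and $\PI$ of $\KI$\;
\end{algorithm}

\begin{theorem}[{\cite[Theorem 4.3]{DL23}}]\label{th:main}
  Assume \eqref{eq:ass} and let $\delta>0$. Then Algorithm \ref{alg}
  stops after finitely many steps, $\PO$ is an outer and $\PI$ is an
  inner homogeneous $\delta$-approximation of $S$.
\end{theorem}
\begin{proof}
  The last coordinate of $-\bar d$ is negative, so $-\bar d\notin\cl K$.
  By Proposition \ref{prop:test} the algorithm does not return in line
  1, all required dual solutions exist, and $\KI$ and $\KO$ are at all
  times polyhedral cones with
  \begin{equation}\label{eq:inv}
    p\in\KI\subseteq\cl K\subseteq\KO .
  \end{equation}
  Moreover, a direction lies outside $\KO$ from its rejection onwards.

  \emph{Finiteness.} The open set $\{(x,s) \mid s>0,\ x/s\in\interior
  S\}\subseteq K$ contains $\bar d$, so $\bar d+\rho B\subseteq K$ for
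  some $\rho>0$. Since $\norm{r-\bar d}\le 2\sqrt{n+1}$ for $r\in Q$,
  every weight $\lambda$ that occurs is at least
  $\lambda_0=\delta/(4\sqrt{n+1})$. Suppose that
  $d=(1-\lambda)r+\lambda\bar d$ is rejected in some pass and that $r'$
  is a vertex of $\KO\cap Q$ at the start of a later pass. If
  $\norm{r-r'}\le\lambda_0\rho$, then
  \begin{equation}\label{eq:key}
    d=(1-\lambda)\,r'+\lambda\Bigl(\bar d+\frac{1-\lambda}{\lambda}
    (r-r')\Bigr)
  \end{equation}
  is a convex combination of $r'\in\KO$ and a point of
  $\bar d+\rho B\subseteq\KO$, contrary to $d\notin\KO$. Hence vertices
  that cause rejections in different passes are more than
  $\lambda_0\rho$ apart. As $Q$ is bounded, only finitely many passes
  contain a rejection. Each pass is finite, so the algorithm stops.

  \emph{Correctness.} In the last pass $\KO$ does not change and all
  tested directions are accepted. Afterwards every vertex $r$ of
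  $\KO\cap Q$ lies in $\KI+\delta B$. This is clear if $r=0$ or
  $\norm{r-\bar d}\le\delta$, and otherwise the last direction $d$
  tested for $r$ satisfies
  $\norm{r-d}=\lambda\norm{r-\bar d}\le\delta$. Since $\KI+\delta B$ is
  convex,
  \begin{equation}\label{eq:gap}
    \KO\cap B\subseteq\KO\cap Q\subseteq\KI+\delta B .
  \end{equation}
  By \eqref{eq:thd}, any two closed convex cones between $\KI$ and
  $\KO$ therefore have truncated Hausdorff distance at most $\delta$.
  This applies to the three homogenizations, because \eqref{eq:inv} and
  Proposition \ref{prop:slice} give
  \[
    \KI=\homog\PI\subseteq\homog S\subseteq\homog\PO\subseteq\KO .
  \]
  Finally, slices of polyhedral cones are polyhedra, and taking slices
  in \eqref{eq:inv} yields $\PI\subseteq\cl S\subseteq\PO$.
\end{proof}

\begin{remark}
  The proof bounds the number of passes. A nonzero vertex $r$ of
  $\KO\cap Q$ lies on the boundary of $Q$, since otherwise
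  $(1\pm\varepsilon)r\in\KO\cap Q$ for small $\varepsilon>0$. Divide
  each facet of $Q$ into $N^n$ congruent cubes, where
  $N=\lceil 8(n+1)/(\rho\delta)\rceil$. These have diameter at most
  $\lambda_0\rho$, so the vertices in any one of them cause rejections
  in at most one pass. There are thus at most $1+2(n+1)N^n$ passes.
\end{remark}

\begin{remark}
  In its version of May 4, 2023, the article \cite{DL22} assumes that
  the input set is closed. The cone $K$ is not closed when $S$ is
  unbounded. This needs no attention above, because an optimal
  solution of $(\mathrm{P}_d)$ is never used.
\end{remark}

The inclusion $\PI\subseteq\cl S$ is the one established in the proof
of \cite[Theorem 4.3]{DL23}. A small example shows that the closure
cannot be omitted.

\begin{example}
  Let $\bar x=0$, $\delta=1/2$ and
  \[
    S=\left\{x\in\R \,\middle|\, \exists\,y\in\R\colon
      \begin{pmatrix}1-x&1\\1&y\end{pmatrix}\succcurlyeq 0\right\}
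    =(-\infty,1).
  \]
  Then $p=\bar d=(0,1)$. Every feasible point of
  $(\mathrm{D}_{-\bar d})$ has the value $-w\T p=1$ and is optimal. The
  choice $V=e_3e_3\T$ gives $w=(0,-1)$. The vertex $r=(1,0)$ then leads
  to $d=(1/2,1/2)$, which is accepted because $p+td\in K$ for all
  $t\ge 0$. Hence $1\in\PI\setminus S$.

  The choice $V=e_1e_1\T$ gives $w=(1,-1)$ instead. Now $r=(-1,-1)$ is
  a vertex, $d=(-1/2,0)$ is accepted and $\PI$ is unbounded. So the
  compactness of $\PI$, which is asserted in \cite[Remark 4.4]{DL23}
  but is not part of the theorem, does not hold for every run.
\end{example}

\section{Conclusions}

Both theorems of \cite{DL23} follow from elementary convexity, with
semidefinite duality needed only to guarantee that the cuts exist.
Identity \eqref{eq:key} makes the algorithm finite and inclusion
\eqref{eq:gap} makes it correct. Since matrices enter only through
Proposition \ref{prop:test}, the same proof covers every convex set
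with a known interior point and a routine that either confirms that a
direction lies in the homogenization or separates it from that cone.

\end{document}
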